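# Single Index Latent Variable Models: A Sharp Sparse Plus Low-Rank Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of omitting $r$ latent variables from a monotone single index model with $m$ responses is determined up to constants. Mei and Moura described this effect as a scalar rescaling, a matrix of rank $r+1$, and a Taylor remainder that need not be small. It is shown here that, for smooth links and sub-Gaussian designs, the fitted matrix is an entrywise rescaling of the true one plus a matrix of nuclear norm $O(\sqrt{m(r+\tau)})$. The parameter $\tau$ is the total correlation of the regressors after a linear factor component is removed. At rank $R$, the remainder in every row is $O(\sqrt{(r+\tau)/R})$. The latent variables may depend on the regressors in any way, and the non-linearity need not be weak. Examples show that both bounds are optimal and that neither a scalar rescaling nor rank $r+1$ suffices. Extensions to correlated Gaussian designs and to Lipschitz links are given, together with a guarantee for recovering the sparse component.

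## I. Introduction

What does a regression report when some of its inputs were never recorded? Suppose that we predict tomorrow's demand at each substation of a power grid from today's readings, with no record of the temperature or the price of fuel. If demand is linear in all these quantities, the two missing ones change the fitted coefficients by a matrix of rank at most two. If demand saturates, a hot day also changes how strongly one reading acts on another. It is then unclear whether two missing inputs can do only limited damage.

In linear and Gaussian models, the low-rank effect of hidden variables underlies many methods for separating direct from indirect relations [2], [3]. With a non-linear link, even an omitted variable that is independent of the regressors biases the coefficients [4]. For jointly Gaussian variables, and more generally under linear conditional expectations, a wrong link only rescales the coefficient vector [5], [6]. Goldstein and Wei [7] bound the departure from such proportionality for independent non-Gaussian regressors, without latent variables.

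Mei and Moura [1] introduced the Single Index Latent Variable (SILVar) model, which fits an unknown link together with a sparse and a low-rank matrix. Their Theorem 1 justifies the model by writing the matrix fitted without the latent variables as
$$\hat A=q(\bar A+L)+E,$$
where $\bar A$ is the true matrix, $q$ is a scalar, and $\operatorname{rank}L\le r+1$. For $p\times p$ matrices, in the scaling regime they propose, their bound is $\|E\|_F=O(p^2)$. The matrices themselves have norm $O(\sqrt p)$, so the bound does not show that the remainder is smaller than the signal.

The closest later result we know is due to Lee and Ning [8, Thm. 1]. For a known link and a reweighted estimating equation, they obtain a low-rank bias with a remainder of $O(1/p)$ per row. They assume that the latent variables are pervasive factors of the regressors, with loadings whose singular values have order $\sqrt p$ and with noise independent of the factors. Wang and Shah [9] estimate sparse coefficients under weaker loadings that still diverge. In both settings the latent variables can be predicted almost exactly from the regressors. Another approach estimates them sample by sample under a known likelihood [10].

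We treat the case in which no such prediction is possible, so that there is no small quantity in which to expand. For smooth links, we show that the omitted variables still contribute no more nuclear norm than a matrix of rank $O(r+\tau)$ with bounded rows. We also show that rank of order $(r+\tau)/\epsilon^2$ is sufficient, and in general necessary, for error $\epsilon$ per row. The main tool is a form of Stein's lemma that holds in the presence of arbitrary hidden variables, up to an error confined to one ellipsoid of small trace.

Several ingredients are known. Our average slopes are those of the zero-bias transform [11], and conditional means appear as error terms in Stein's method in [12]. Bounding squared conditional means by entropy is the entropic proof of Chang's inequality [13]. Revealing coordinates in random order is the device of the pinning lemma [14], [15], whose Gaussian-channel counterpart appears in [16], [17]. Dyadic telescoping of leave-one-out sums is used for stable algorithms in [18].

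Section II fixes the notation. Section III states the decomposition, its optimality, and two extensions. Section IV applies it to the recovery of the sparse component, and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Norms and Ellipsoids

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product. For a positive semidefinite $p\times p$ matrix $K$, let $\operatorname{diag}K$ be its diagonal part, and let
$$\mathcal E(K)=\{K^{1/2}v:\|v\|\le1\}=\{\ell:(e^\top\ell)^2\le e^\top Ke\text{ for all }e\}.$$
This set is convex and symmetric. The definition gives three facts:

- **(E1)** If $K\preceq K'$, then $\mathcal E(K)\subseteq\mathcal E(K')$.
- **(E2)** If $\ell\in\mathcal E(K)$, then $|\ell_i|\le\sqrt{K_{ii}}$.
- **(E3)** If $|\ell_i|\le|v_i|\sqrt{K_{ii}}$ for all $i$, then $\ell\in\|v\|\,\mathcal E(\operatorname{diag}K)$.

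### B. Single Index Models with Latent Variables

Let $y\in\mathbb R^m$ be the responses, $x\in\mathbb R^p$ the regressors, and $z\in\mathbb R^r$, $r\ge1$, the latent variables. A *link* is a nondecreasing 1-Lipschitz function $g$. Let $G$ be an antiderivative of $g$, and let $G_*$ be its convex conjugate. Following [1], $(\bar g,\bar A,\bar B)$ minimizes
$$\sum_{j=1}^m\mathbb E\big[G_*(y_j)+G(u_j)-y_ju_j\big],\qquad u_j=a_j^\top x+b_j^\top z,\tag{1}$$
over links and matrices with rows $a_j^\top$ and $b_j^\top$. The pair $(\hat g,\hat A)$ minimizes (1) with $B=0$.

Put $\bar u_j=\bar a_j^\top x+\bar b_j^\top z$ and $\hat u_j=\hat a_j^\top x$. Stationarity in $A$ gives
$$\mathbb E[\hat g(\hat u_j)x]=\mathbb E[y_jx]=\mathbb E[\bar g(\bar u_j)x].\tag{2}$$
Our upper bounds use only (2). They therefore also cover a fitted link that is fixed in advance and possibly wrong.

We call a link *$J$-regular* if $g'$ is $J$-Lipschitz, which is the curvature condition of [1]. We call it *$J$-smooth* if $g''$ is $J$-Lipschitz as well.

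### C. Total Correlation

The total correlation of a random vector $w\in\mathbb R^p$ is
$$\tau=\mathrm{KL}\big(P_w\,\|\,P_{w_1}\otimes\cdots\otimes P_{w_p}\big).$$
It vanishes exactly when the coordinates are independent. Mutual information is denoted $I(\cdot\,;\cdot)$. Standard facts on information and on sub-Gaussian variables are taken from [19] and [20].

## III. The Effect of Latent Variables

In this section, we relate $\hat A$ to $\bar A$ and show that the relation cannot be tightened.

### A. Decomposition of the Fitted Matrix

Consider the following assumptions.

1. We have $\mathbb E\|z\|^2<\infty$ and $x=\mu+\Gamma z+w$ for some vector $\mu$ and matrix $\Gamma$. Here $\mathbb Ew=0$, $\mathbb Ew_i^2=1$, and $\mathbb Ee^{v^\top w}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The vector $w$ has total correlation $\tau<\infty$.

2. For every $j$, the norms $\|\bar a_j\|$, $\|\hat a_j\|$, $\|\bar u_j\|_{L^2}$ and $\|\hat u_j\|_{L^2}$ are at most $k$.

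3. Both links are $J$-regular, and $\hat d_{ji}\ge\alpha>0$ for all $j,i$, where
$$\hat d_{ji}=\mathbb E\Big[w_i^2\int_0^1\hat g'(\hat u_j-t\hat a_{ji}w_i)\,dt\Big]\in[0,1].\tag{3}$$

Define $\bar d_{ji}$ in the same way from $\bar g$, $\bar u_j$ and $\bar a_{ji}$. Set $\Lambda=1$ if both links are $J$-smooth, and $\Lambda=\log^3(ep)$ otherwise. Throughout, $C$ denotes a constant that depends only on $\sigma$ and $k$ and may change from line to line.

**Theorem 1.** *Under Assumptions 1–3, there is a positive semidefinite matrix $K$ with*
$$\operatorname{tr}K\le\varrho:=C(1+J)^4\alpha^{-4}(r+\tau)\Lambda$$
*such that*
$$\hat A=Q\circ\bar A+L,\qquad Q_{ji}=\bar d_{ji}/\hat d_{ji}\in[0,1/\alpha],\tag{4}$$
*and every row of $L$ lies in $\mathcal E(K)$. Consequently,*
$$\|L\|_*\le\sqrt{m\varrho},\qquad\sum_{i=1}^p\max_jL_{ji}^2\le\varrho.\tag{5}$$
*Moreover, for every integer $R\ge0$, we can write $L=L_R+E$ with*
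$$\operatorname{rank}L_R\le R,\qquad\max_j\|E_{j\cdot}\|\le\sqrt{\frac{\varrho}{R+1}}.\tag{6}$$

The proof is in Appendix A. The matrix $Q\circ\bar A$ has no nonzero entry outside the support of $\bar A$, and it reverses no sign. A matrix of rank $\varrho$ with unit rows can have nuclear norm $\sqrt{m\varrho}$. Thus, in the norm that the SILVar estimator penalizes, the whole non-linear effect of $z$ costs no more than such a matrix. For smooth links, $\varrho$ depends on neither $m$ nor $p$.

Assumption 1 does not restrict $\Gamma$ or the dependence between $z$ and $w$. It holds with $\tau=0$ for factor models with independent sub-Gaussian noise coordinates, whether the factors are strong or weak. It also holds with $\tau=0$ when $x$ itself has such coordinates and $z$ is any square-integrable function of $x$ and outside noise.

The slope condition replaces the condition $\hat g'(0)\ne0$ of [1]. There is a constant $U=U(\sigma,k)$ such that it holds whenever
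$$\hat g'\ge2\alpha\quad\text{on }[-U,U].\tag{7}$$
Indeed, the Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[w_i^2\,\mathbf 1\{|\hat u_j|+|\hat a_{ji}w_i|>U\}\big]\le C/U\le1/2$$
for large $U$. This covers the logistic, hyperbolic tangent and softplus links. If $\bar g$ also satisfies (7), then $Q_{ji}\ge\alpha$, and the signed support of $\bar A$ is preserved exactly.

Our hypotheses and those of [1] are not nested. We add sub-Gaussian tails, the parameter $\tau$ and the slope condition, and we replace their $\ell_1$ and mixed third-moment bounds by $\ell_2$ and second-moment bounds. In the pervasive regime of [8], the remainder obtained there is smaller than (6) and does not involve $\tau$. Over our class, the next result shows that no smaller order is possible.

### B. Optimality

**Theorem 2.** *Let $\bar g=\tanh$, and consider either of the following cases:*

*(a) $m=rN$ with $N\ge3$ odd, and $\varrho_0=r$;*

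*(b) $r=1$ and $0<\varrho_0<m$.*

*There is a model $y=\bar g(\bar Ax+\bar Bz)$ with $p=2m$, $\bar A=[I\ \ 0]$ and $\mathbb E[z\mid x]=0$ that has the following properties.*

- *The matrix $\hat A$ is unique, and $\hat g$ may be taken to be the identity.*
- *Assumptions 1–3 hold with $\sigma=\sqrt2$, $k=J=2$ and $\alpha=\Lambda=1$. We have $\tau=0$ in case (a) and $\tau\le\varrho_0$ in case (b).*
- *For every $S$ that vanishes outside the support of $\bar A$, and every $L'$ of rank at most $m/2$,*
$$\|\hat A-S\|_*\ge\frac16\sqrt{m\varrho_0},\qquad\frac{\|\hat A-S-L'\|_F}{\sqrt m}\ge\frac18\sqrt{\frac{\varrho_0}{m}}.\tag{8}$$

The proof is in Appendix B. With $R=\lfloor m/2\rfloor$, these bounds match the nuclear norm bound in (5) and the bound (6), separately in $r$ and in $\tau$.

Case (a) shows that rank of order $r/\epsilon^2$ is needed for error $\epsilon$, even with independent regressors. Case (b), with $\varrho_0$ proportional to $m$, shows that some restriction on the dependence among the regressors is necessary. Appendix B also shows that replacing $Q$ by a scalar can leave a constant error per row at a rank proportional to $m$, even when $r=1$ and $\tau=0$.

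### C. Connection to Related Problems

*1) Correlated Gaussian designs.* A Gaussian vector can have total correlation of order $p$. Nevertheless, $\tau$ can be dropped in this case, and the rescaling becomes constant along each row. This extends the proportionality results of [5], [6] to latent variables that are not jointly Gaussian with $x$.

**Corollary 1.** *Let $x=\mu+\Gamma z+\Sigma^{1/2}w$, with $w\sim N(0,I)$, $\Sigma\succ0$ and $\mathbb E\|z\|^2<\infty$. Suppose that Assumption 2 holds with $\|\Sigma^{1/2}\bar a_j\|$ and $\|\Sigma^{1/2}\hat a_j\|$ in place of $\|\bar a_j\|$ and $\|\hat a_j\|$. Suppose also that the links are $J$-regular and that $\mathbb E\hat g'(\hat u_j)\ge\alpha>0$ for all $j$. Then*
$$\hat A=\operatorname{diag}(q_1,\dots,q_m)\bar A+L,\qquad q_j=\frac{\mathbb E\bar g'(\bar u_j)}{\mathbb E\hat g'(\hat u_j)},$$
*and $L\Sigma^{1/2}$ satisfies (5) and (6) with $\varrho=C(1+J)^2\alpha^{-2}r\Lambda$.*

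*2) Links without bounded curvature.* Mei and Moura suggest that their bound on $\hat g''$ can be weakened. This matters because (1) optimizes over all Lipschitz links. At the price of a slower rate, the bound can be removed for both links.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold, and that $\hat g'\ge2\alpha>0$ almost everywhere on $[-U-1,U+1]$. For every integer $R\ge1$, there are a matrix $Q$ with entries in $[0,1/\alpha]$ and a matrix $L_R$ of rank at most $R$ such that every row of $\hat A-Q\circ\bar A-L_R$ has norm at most*
$$C\alpha^{-2}\Big(\frac{(r+\tau)\log^3(ep)}{R}\Big)^{1/6}.$$

Both corollaries are proved in Appendix C.

## IV. Performance

Guarantees for separating a sparse matrix from a low-rank one usually assume incoherence or a bound on spikiness [1], [2], [21]. Here the second inequality in (5) takes over that role, and it is a consequence of the model. Let $H_s$ keep the $s$ entries of largest magnitude in each column of a matrix and set the others to zero.

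**Theorem 3.** *Suppose that Assumptions 1–3 hold and that every column of $\bar A$ has at most $s$ nonzero entries.*

*(a) For every matrix $M$,*
$$\|H_s(M)-Q\circ\bar A\|_F\le2\|M-\hat A\|_F+2\sqrt{2s\varrho}.$$

*(b) Suppose further that $\mu=0$, $\Gamma=0$, and each $y_j$ has sub-Gaussian norm at most $k$. Let $\delta\in(0,1)$, and let $M$ be the average of $yx^\top$ over $n\ge\log(2mp/\delta)$ independent samples. With $\bar D=(\bar d_{ji})$ and probability at least $1-\delta$,*
$$\|H_s(M)-\bar D\circ\bar A\|_F^2\le C\,\frac{sp\log(2mp/\delta)}{n}+C(1+J)^2s(r+\tau)\Lambda.$$

The proof is in Appendix D. Part (a) converts any error bound for the sum of the two SILVar components into a bound for the sparse component. Part (b) requires no estimate of the link. For smooth links, the total squared error caused by the latent variables is $O(s(r+\tau))$, regardless of the size of the network.

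A term of order $sr$ is unavoidable. Take the identity link and $z=(x_1,\dots,x_r)$, and let $s$ responses copy each of these coordinates. The same data are generated by a matrix $\bar A$ with $sr$ unit entries and $\bar B=0$, and by $\bar A=0$ with a suitable $\bar B$.

## V. Conclusion

Under a non-linear link, omitted variables need not act through a matrix of rank $r+1$, even approximately. For smooth links, they rescale the true coefficients and add a matrix of nuclear norm $O(\sqrt{m(r+\tau)})$. This order is optimal, as is the trade-off $\sqrt{(r+\tau)/R}$ between rank and error. The sparse plus nuclear norm form of SILVar is therefore justified without weak non-linearity or pervasive factors. We do not know whether the logarithm for links that are only regular is necessary. We also do not claim optimality for the exponent in Corollary 2 or for the dependence on $J$ and $\alpha$.

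## Appendix A: Proof of Theorem 1

We first prove three propositions, the last of which is the Stein identity with hidden variables. Assumption 1 gives $\operatorname{Cov}(w)\preceq\sigma^2I$, and hence
$$\|\mathbb E[Yw]\|\le\sigma\sqrt{\operatorname{Var}Y}\tag{9}$$
for every square-integrable $Y$.

Let $\tilde z=(\operatorname{Cov}(z)^\dagger)^{1/2}(z-\mathbb Ez)$, so that $\operatorname{Cov}(\tilde z)\preceq I$. An *index* is a random variable
$$u=c+a^\top w+b^\top\tilde z,\qquad\|a\|\le k,\quad\|b\|\le(1+\sigma)k.$$
Both $\hat u_j$ and $\bar u_j$ are indices, with $a=\hat a_j$ and $a=\bar a_j$ respectively. To see this, take $b$ in the range of $\operatorname{Cov}(z)$. Then $\|b\|$ is the standard deviation of $u-a^\top w$, which is at most $(1+\sigma)k$.

We observe $(w,\tilde z)$ at noise levels $t_l=2^{-l}$, $l\ge0$. Let $\theta_1,\dots,\theta_p$ be uniform on $(0,1)$, and let $W$ be a standard Brownian motion in $\mathbb R^r$. These are independent of each other and of $(w,z)$. Define
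$$T_l=\{i:\theta_i>t_l\},\qquad z_l=\tilde z+W_{t_l},\qquad u_l=c+\sum_{h\in T_l}a_hw_h+b^\top z_l.$$
In particular, $T_0$ is empty. Let $u^i$ and $u_l^i$ denote $u$ and $u_l$ with $a_i$ replaced by zero. Finally, put
$$O_l^i=\big(T_l\setminus\{i\},\,w_{T_l\setminus\{i\}},\,z_l\big),\qquad\nu_{il}=\mathbb E[w_i\mid O_l^i],\qquad\iota_{il}=\min\{1,I(w_i;O_l^i)\}.$$
These last three objects do not depend on the index.

### A. Propositions

**Proposition 1.** *For every $l\ge0$,*
$$\sum_i\iota_{il}\le\min\{p,\ (r+\tau)(l+1)/t_l\}.\tag{10}$$
*For every $i$ and every function $Y$ of $O_l^i$ in $L^4$,*
$$\|\nu_{il}\|_{L^2}\le C\sqrt{\iota_{il}},\qquad|\mathbb E[(w_i^2-1)Y]|\le C\|Y\|_{L^4}\sqrt{\iota_{il}}.\tag{11}$$

*Proof.* Fix $l$. Let $I_i(t)$ be the average of $I(w_i;w_T,z_l)$ over the random set $T=\{h\ne i:\theta_h>t\}$. This function is nonincreasing in $t$, and $I_i(t_l)=I(w_i;O_l^i)$.

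For fixed $\theta$, apply the chain rule to the divergence of $P_{w,z_l}$ from $P_{w_1}\otimes\cdots\otimes P_{w_p}\otimes P_{z_l}$. Reveal $z_l$ first, and then the coordinates in order of decreasing $\theta_i$. This gives
$$\tau+I(w;z_l)=\sum_iI\big(w_i;(w_h)_{\theta_h>\theta_i},z_l\big).$$
Averaging over $\theta$, we obtain
$$\tau+I(w;z_l)=\sum_i\int_0^1I_i(t)\,dt\ge t_l\sum_iI_i(t_l).$$
Data processing and the Gaussian channel bound give
$$I(w;z_l)\le I(\tilde z;z_l)\le\tfrac r2\log(1+2^l).$$
This proves (10).

Both bounds in (11) follow from Hölder's or Jensen's inequality when $\iota_{il}=1$, so suppose that $\iota_{il}=I(w_i;O_l^i)$. For any law $P'$ on $\mathbb R$ and any $\lambda$, the Donsker–Varadhan inequality gives
$$\lambda\,\mathbb E_{P'}w_i\le\mathrm{KL}(P'\|P_{w_i})+\sigma^2\lambda^2/2.$$
Optimize over $\lambda$, take $P'$ to be the conditional law given $O_l^i$, and average. The result is $\mathbb E\nu_{il}^2\le2\sigma^2\iota_{il}$.

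For the second bound, let $P$ be the law of $(w_i,O_l^i)$, and let $P_0$ be the product of its two marginals. The function $F=(w_i^2-1)Y$ has mean zero under $P_0$. Since $\int(\sqrt{dP}-\sqrt{dP_0})^2\le\mathrm{KL}(P\|P_0)$, the Cauchy–Schwarz inequality gives
$$\Big|\int F\,(dP-dP_0)\Big|\le\sqrt{\iota_{il}}\,\big(\|F\|_{L^2(P)}+\|F\|_{L^2(P_0)}\big)\le C\|Y\|_{L^4}\sqrt{\iota_{il}}.\qquad\blacksquare$$

Let $\mathcal F_l$ be generated by $(w,z,T_l,z_l)$. For $l\ge1$, define
$$\Delta_lf=\mathbb E[f(u_l)-f(u_{l-1})\mid\mathcal F_l],\qquad\Delta_l^if=\mathbb E[f(u_l^i)-f(u_{l-1}^i)\mid\mathcal F_l].$$
Given $\mathcal F_l$, the set $T_{l-1}$ is obtained by deleting each element of $T_l$ independently with probability
$$\pi_l=t_l/(1-t_l)\le2t_l.$$
Independently of these deletions, $z_{l-1}-z_l\sim N(0,t_lI)$. It follows that, for deterministic $f$, the variable $\Delta_l^if$ is a function of $O_l^i$.

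**Proposition 2.** *For each index and each $l\ge1$, there is a random variable $Z$ with $\|Z\|_{L^4}\le C$ that has the following property. If $f$ is $J_1$-Lipschitz, then*
$$|\Delta_lf|\le J_1\sqrt{t_l}\,Z.$$
*If in addition $f'$ is $J_2$-Lipschitz, then*
$$|\Delta_lf|\le(J_1+J_2)\,t_lZ.$$
*Here $f$, $J_1$ and $J_2$ may depend on $w$. The same statement holds for each $\Delta_l^i$.*

*Proof.* Given $\mathcal F_l$, the difference $u_l-u_{l-1}$ has mean and variance
$$M=\pi_l\sum_{h\in T_l}a_hw_h,\qquad V\le\pi_l\sum_ha_h^2w_h^2+t_l\|b\|^2.$$
Since $T_l$ is independent of the sub-Gaussian vector $w$, we have $\|M\|_{L^4}\le Ct_l$. Minkowski's inequality gives $\|V\|_{L^4}\le Ct_l$. Take $Z=1+(|M|+V)/t_l$.

The first claim follows from $|\Delta_lf|\le J_1(|M|+\sqrt V)$. Expanding $f$ about the conditional mean $u_l-M$ of $u_{l-1}$ gives $|\Delta_lf|\le J_1|M|+J_2V/2$, which proves the second. For $\Delta_l^i$, apply the result to the index $u^i$. $\blacksquare$

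**Proposition 3.** *Fix either the class of $J$-regular links or the class of $J$-smooth links, with the corresponding value of $\Lambda$. There is a positive semidefinite matrix $K_0$ with $\operatorname{tr}K_0\le C(r+\tau)\Lambda$ that has the following property. For every link $g$ in the class and every index $u$, the vector $d$ with entries*
$$d_i=\mathbb E\Big[w_i^2\int_0^1g'(u-ta_iw_i)\,dt\Big]$$
*satisfies*
$$\mathbb E[g(u)w]-d\circ a\in C(1+J)\,\mathcal E(K_0),\tag{12}$$
$$|d_i-\mathbb Eg'(u)|\le C(1+J)\Big(|a_i|+\sqrt{(K_0)_{ii}}\Big).\tag{13}$$

*Proof.* We first construct $K_0$. Set $\delta_l=t_l$ in the smooth case and $\delta_l=\sqrt{t_l}$ in the regular case. With $\nu_l=(\nu_{il})_{i\le p}$, define
$$K_\nu=\sum_{l\ge0}t_l^{3/2}\,\mathbb E[\nu_l\nu_l^\top],\qquad\beta_i=\sum_{l\ge0}\delta_l\sqrt{\iota_{il}},\qquad K_0=K_\nu+\operatorname{diag}(\beta_1^2,\dots,\beta_p^2).$$
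By Proposition 1,
$$\operatorname{tr}K_\nu\le C(r+\tau)\sum_l(l+1)\sqrt{t_l}\le C(r+\tau).$$
By Minkowski's inequality and (10),
$$\|\beta\|\le\sum_l\delta_l\min\Big\{\sqrt p,\sqrt{(r+\tau)(l+1)/t_l}\Big\}.$$
In the smooth case this is at most $C\sqrt{r+\tau}$. In the regular case, the terms with $l\le\log_2p$ contribute at most $C\sqrt{r+\tau}\,\log^{3/2}(ep)$, and the others contribute at most $C$. The trace bound follows.

We next prove (12). By the fundamental theorem of calculus, $\mathbb E[w_i(g(u)-g(u^i))]=d_ia_i$. The vector in (12) therefore has entries $\ell_i=\mathbb E[w_ig(u^i)]$.

Put $\Delta_0g=\Delta_0^ig=g(u_0)-g(c)$, which is a function of $z_0$. We have $\mathbb Ew_i=0$, and $u_l^i\to u^i$ in $L^2$. Telescoping, and then conditioning the $l$th term on $O_l^i$, gives
$$\ell_i=\sum_{l\ge0}\mathbb E[w_i\Delta_l^ig]=\sum_{l\ge0}\mathbb E[\nu_{il}\Delta_l^ig]=\ell_i'-\ell_i'',$$
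where
$$\ell'=\sum_{l\ge0}\mathbb E[\nu_l\,\Delta_lg],\qquad\ell_i''=\sum_{l\ge1}\mathbb E\big[\nu_{il}(\Delta_lg-\Delta_l^ig)\big].$$
The bounds below show that both series converge absolutely.

We have $\|\Delta_lg\|_{L^2}\le C(1+J)t_l$. This follows from Proposition 2 for $l\ge1$, and from $|\Delta_0g|\le|b^\top z_0|$ for $l=0$. Hence, for every $e\in\mathbb R^p$,
$$|e^\top\ell'|\le C(1+J)\sum_lt_l\|e^\top\nu_l\|_{L^2}\le C(1+J)\Big(\sum_l\sqrt{t_l}\Big)^{1/2}\sqrt{e^\top K_\nu e}.$$
Thus $\ell'\in C(1+J)\mathcal E(K_\nu)$.

For $\ell''$, let $f(v)=g(v+a_iw_i)-g(v)$. Then $g(u_l)-g(u_l^i)=\mathbf 1\{i\in T_l\}f(u_l^i)$. Given $\mathcal F_l$, the deletion of $i$ is independent of $u_{l-1}^i$. Therefore
$$\Delta_lg-\Delta_l^ig=\mathbf 1\{i\in T_l\}\Big(\Delta_l^if+\pi_l\,\mathbb E[f(u_{l-1}^i)\mid\mathcal F_l]\Big).$$
The function $f$ is bounded by $|a_iw_i|$ and is $J|a_iw_i|$-Lipschitz. In the smooth case, $f'$ is also $J|a_iw_i|$-Lipschitz. Proposition 2 and Hölder's inequality give
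$$\|\Delta_lg-\Delta_l^ig\|_{L^2}\le C(1+J)|a_i|\delta_l.$$
By (11), it follows that $|\ell_i''|\le C(1+J)|a_i|\beta_i$. Facts (E3) and (E1) now give (12).

It remains to prove (13). Since $g'$ is $J$-Lipschitz,
$$|d_i-\mathbb E[w_i^2g'(u^i)]|+|\mathbb Eg'(u^i)-\mathbb Eg'(u)|\le CJ|a_i|.$$
Telescoping again gives
$$\mathbb E[(w_i^2-1)g'(u^i)]=\mathbb E[(w_i^2-1)g'(u_0)]+\sum_{l\ge1}\mathbb E[(w_i^2-1)\Delta_l^ig'].$$
We have $|g'(u_0)|\le1$, and Proposition 2 gives $\|\Delta_l^ig'\|_{L^4}\le CJ\delta_l$. By (11), the right side is at most $C(1+J)\beta_i$ in absolute value. This proves (13). $\blacksquare$

### B. Theorem

We must place all rows of $L=\hat A-Q\circ\bar A$ in one ellipsoid. Fix a row and drop the subscript $j$. Let $Y=\hat g(\hat u)-\bar g(\bar u)$. By (2), $\mathbb E[Yx]=0$, so
$$\mathbb E[Yw]=-\mu\,\mathbb EY-\Gamma\,\mathbb E[Yz].$$
Let $\Pi$ be the orthogonal projection onto the span of $\mu$ and the columns of $\Gamma$. Then $\operatorname{tr}\Pi\le r+1$. Since the links are 1-Lipschitz, $\operatorname{Var}Y\le4k^2$, and (9) gives
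$$\mathbb E[Yw]\in2\sigma k\,\mathcal E(\Pi).\tag{14}$$

Put $K_1=K_0+\Pi$ and $\ell=\hat d\circ\hat a-\bar d\circ\bar a$. Apply (12) to both fits and use (14). Together with the fact that all slopes lie in $[0,1]$, this gives
$$\ell\in C(1+J)\mathcal E(K_1),\qquad\|\ell\|\le C.\tag{15}$$

The row of $L$ has entries $\ell_i/\hat d_i$. Let $\kappa=\max\{\alpha,\mathbb E\hat g'(\hat u)\}$. Because $\hat d_i\ge\alpha$, we have $|\hat d_i-\kappa|\le|\hat d_i-\mathbb E\hat g'(\hat u)|$. By (13), followed by (15) and (E2),
$$\begin{aligned}\Big|\frac{\ell_i}{\hat d_i}-\frac{\ell_i}{\kappa}\Big|&\le\frac{C(1+J)}{\alpha^2}\,|\ell_i|\Big(|\hat a_i|+\sqrt{(K_1)_{ii}}\Big)\\&\le\frac{C(1+J)^2}{\alpha^2}\big(|\hat a_i|+|\ell_i|\big)\sqrt{(K_1)_{ii}}.\end{aligned}$$
By (E3), this difference vector lies in $C(1+J)^2\alpha^{-2}\mathcal E(\operatorname{diag}K_1)$. Also, $\ell/\kappa\in C(1+J)\alpha^{-1}\mathcal E(K_1)$. Since $\alpha\le1$, the row lies in $\mathcal E(K)$ for
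$$K=C(1+J)^4\alpha^{-4}(K_1+\operatorname{diag}K_1).$$
This matrix is the same for every row and has the required trace.

Write $L=\Xi K^{1/2}$, where the rows of $\Xi$ have norm at most one. Then
$$\|L\|_*\le\|\Xi\|_F\|K^{1/2}\|_F\le\sqrt{m\varrho}.$$
The second inequality in (5) follows from (E2).

For (6), the case $R\ge p$ is trivial. Otherwise, let $\Pi_R$ project onto the $R$ leading eigenvectors of $K$, and set $L_R=L\Pi_R$. Every row of $L-L_R$ has squared norm at most $\lambda_{R+1}(K)\le\varrho/(R+1)$. $\blacksquare$

## Appendix B: Proof of Theorem 2

*Construction.* We define sign vectors $h\in\{\pm1\}^r$ and $\zeta\in\{\pm1\}^m$, and assign a block $b(j)\in\{1,\dots,r\}$ to each response.

In case (a), split $\{1,\dots,m\}$ into $r$ blocks of size $N$. Let $\zeta$ be uniform, and let $h_b$ be its majority sign on block $b$. If $X$ is a sum of $N$ independent uniform signs, Hölder's inequality gives
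$$\epsilon:=\mathbb E[h_{b(j)}\zeta_j]=\frac{\mathbb E|X|}{N}\ge\frac{(\mathbb EX^2)^{3/2}}{N(\mathbb EX^4)^{1/2}}\ge\frac1{\sqrt{3N}}.$$

In case (b), let $h$ be one uniform sign, and put $\epsilon=\sqrt{\varrho_0/m}$. Given $h$, let the $\zeta_j$ be independent with mean $\epsilon h$.

In both cases, $(h,\zeta)$ has the same law as $(-h,-\zeta)$. Hence
$$\mathbb E[h_{b(j)}\mid\zeta_j]=\epsilon\zeta_j,\qquad\sqrt{\varrho_0/(3m)}\le\epsilon<1.$$

Let $x'\in\{\pm1\}^m$ and $\xi\in\{\pm1\}^r$ be uniform, and independent of each other and of $(h,\zeta)$. Define
$$x''=x'\circ\zeta,\qquad x=w=(x',x''),\qquad z_b=\xi_b(1+h_b),\qquad y_j=\bar g(x_j'+z_{b(j)}).$$
Then $\mathbb E[z\mid x]=0$ and $\mathbb E\bar u_j^2=3$. Conditioning on $\zeta$ shows that $\mathbb Ee^{v^\top x}\le e^{\|v\|^2}$.

The total correlation of $x$ equals the divergence of the law of $\zeta$ from the uniform law. It is zero in case (a). In case (b), convexity and the inequality $\mathrm{KL}\le\chi^2$, applied to each coordinate given $h$, bound it by $m\epsilon^2=\varrho_0$.

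*The fitted matrix.* Averaging over $\xi$ gives $\mathbb E[y_j\mid x',\zeta,h]=x_j'(\gamma_0+\gamma_1h_{b(j)})$, where
$$\gamma_0=\frac{\bar g(3)+\bar g(1)}4=0.439\ldots,\qquad\gamma_1=\frac{\bar g(3)-3\bar g(1)}4=-0.322\ldots$$
Consequently,
$$\hat y_j:=\mathbb E[y_j\mid x_j',x_j'']=\gamma_0x_j'+\gamma_1\epsilon x_j''.$$
Since $x_j'$ is an independent uniform sign, both $y_j$ and $\hat y_j$ are uncorrelated with $x_i'$ and $x_i''$ for $i\ne j$. Thus $\mathbb E[(y_j-\hat y_j)x]=0$.

Consider any link for which the loss is finite. Since $G'$ is 1-Lipschitz, the function $\psi(v)=G_*(v)-v^2/2$ is convex. With $B=0$, the $j$th term of (1) equals
$$\tfrac12\mathbb E(y_j-\hat y_j)^2+\mathbb E[\psi(y_j)-\psi(\hat y_j)]+\mathbb E\big[G_*(\hat y_j)+G(a_j^\top x)-\hat y_ja_j^\top x\big].$$
The last two terms are nonnegative, by the Jensen and Fenchel–Young inequalities. Both vanish when $g$ is the identity and $a_j^\top x=\hat y_j$. Hence
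$$\hat A=[\gamma_0I\ \ \ \gamma_1\epsilon I]$$
is a global minimizer, and Assumptions 2 and 3 hold with the stated constants.

At any other minimizer, both terms must also vanish. Given $(x_j',x_j'')$, the response takes each of the values $\bar g(x_j'\pm2)$ with positive probability. Equality in Jensen's inequality therefore makes $\psi$ affine on $[\bar g(-3),\bar g(1)]$ and on $[\bar g(-1),\bar g(3)]$. These intervals overlap, so $\psi$ is affine on their union, whose interior contains $\hat y_j$. Equality in the Fenchel–Young inequality then gives $a_j^\top x=\hat y_j+\text{const}$. Taking means shows that the constant is zero. Since $\operatorname{Cov}(x)=I$, the matrix $\hat A$ is unique.

*The lower bounds.* The right block of $\hat A-S$ is $\gamma_1\epsilon I$. Its nuclear norm is $|\gamma_1|\epsilon m$. Its Frobenius distance from any matrix of rank at most $m/2$ is at least $|\gamma_1|\epsilon\sqrt{m/2}$. Since $|\gamma_1|/\sqrt3>1/6$ and $|\gamma_1|/\sqrt6>1/8$, we obtain (8). $\blacksquare$

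To see that a scalar rescaling fails, take case (a) with $r=1$, and append the $m$ responses $\bar g(x_j')=\bar g(1)x_j'$. The same argument shows that their fitted rows are $[\bar g(1)I\ \ 0]$. For every scalar $q$, the left block of $\hat A-q\bar A$ is then $(\gamma_0-q)I$ stacked on $(\bar g(1)-q)I$. All $m$ of its singular values are at least $(\bar g(1)-\gamma_0)/\sqrt2>1/5$. Subtracting a matrix of rank $R\le m$ therefore leaves Frobenius norm at least $\sqrt{m-R}/5$.

## Appendix C: Proofs of the Corollaries

*Proof of Corollary 1.* Replacing $x$ by $\Sigma^{-1/2}x$ and each $A$ by $A\Sigma^{1/2}$ preserves (2), so we may assume that $\Sigma=I$.

Let $P=p^{-1/2}[I\ \cdots\ I]\in\mathbb R^{p\times p^2}$, so that $PP^\top=I$. With $\omega'$ an independent standard Gaussian vector, set
$$\omega=P^\top w+(I-P^\top P)\omega'.$$
Then $\omega$ is standard Gaussian and $P\omega=w$. An index in $w$ is also an index in $\omega$, with coefficient vector $a'=P^\top a$. The entries of $a'$ are at most $k/\sqrt p$ in magnitude.

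Apply Proposition 3 to $(\omega,z)$, for which $\tau=0$. Passing to dimension $p^2$ changes $\Lambda$ by at most a constant factor. By (12), (13) and (E3),
$$\mathbb E[g(u)\omega]-\mathbb E[g'(u)]\,a'\in C(1+J)\,\mathcal E\big(K_0+\operatorname{diag}K_0+I/p\big).$$
Multiplying by $P$ gives
$$\mathbb E[g(u)w]-\mathbb E[g'(u)]\,a\in C(1+J)\,\mathcal E(K'),\qquad K'=P\big(K_0+\operatorname{diag}K_0+I/p\big)P^\top.$$
Here $\operatorname{tr}K'\le2\operatorname{tr}K_0+1\le Cr\Lambda$. Together with (14), this yields
$$\mathbb E[\hat g'(\hat u_j)]\,\hat a_j-\mathbb E[\bar g'(\bar u_j)]\,\bar a_j\in C(1+J)\,\mathcal E(K'+\Pi).$$
Divide by $\mathbb E\hat g'(\hat u_j)\ge\alpha$. The bounds (5) and (6) follow as in Appendix A. $\blacksquare$

*Proof of Corollary 2.* Let $\eta=((r+\tau)\log^3(ep)/R)^{1/6}$. If $\eta>1$, take $Q=0$ and $L_R=0$.

Otherwise, convolve each link with the uniform density on $[-\eta,\eta]$. The new links are $(1/\eta)$-regular and differ from the old ones by at most $\eta$. The new fitted link satisfies (7). Define the slopes and $Q$ from the new links, keeping the indices unchanged.

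By (9), the change of links moves the vector in (14) by at most $2\sigma\eta$. Hence, for each row,
$$\hat d\circ\hat a-\bar d\circ\bar a=\ell+e,\qquad\|e\|\le2\sigma\eta,$$
where $\ell$ satisfies (15) with $J=1/\eta$.

The argument following (15) uses no other property of $\ell$. It approximates the matrix with rows $(\ell_i/\hat d_i)_i$ by a matrix of rank at most $R$, with row error at most $C\alpha^{-2}\eta^{-2}\cdot\eta^3$. The vectors $(e_i/\hat d_i)_i$ add at most $2\sigma\eta/\alpha$. The total is at most $C\alpha^{-2}\eta$. $\blacksquare$

## Appendix D: Proof of Theorem 3

Let $v_0$ be an $s$-sparse vector, let $v$ be any vector, and let $\Omega$ be the union of the supports of $v_0$ and $H_s(v)$. Then $|\Omega|\le2s$, and $H_s(v)$ is a best $s$-sparse approximation of the restriction $v_\Omega$. Therefore
$$\|H_s(v)-v_0\|\le\|H_s(v)-v_\Omega\|+\|v_\Omega-v_0\|\le2\|(v-v_0)_\Omega\|.\tag{16}$$

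For (a), apply (16) to each column, using $M-Q\circ\bar A=(M-\hat A)+L$. By (5), the restriction of $L$ to any $2s$ entries per column has squared Frobenius norm at most $2s\varrho$. The triangle inequality completes the proof.

For (b), equations (2) and (12) give $\mathbb EM=\bar D\circ\bar A+L'$, where all rows of $L'$ lie in $C(1+J)\mathcal E(K_0)$. By (E2),
$$\sum_i\max_j(L'_{ji})^2\le C(1+J)^2(r+\tau)\Lambda.$$
Each product $y_jx_i$ has sub-exponential norm at most $C$. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
$$\max_{j,i}|M_{ji}-\mathbb EM_{ji}|\le C\sqrt{\log(2mp/\delta)/n}.$$
Apply (16) to each column of $M$, with the corresponding column of $\bar D\circ\bar A$ as $v_0$, and sum the squares. $\blacksquare$
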